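# Approximating User Equilibria in Non-atomic Congestion Games with Stochastic Demands and Polynomial Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy at which the user equilibrium of Wang, Doan and Chen under stochastic demands becomes hard to compute, up to factors depending only on the degree of the costs. Let link costs be polynomials of degree at most $m\ge2$ with nonnegative coefficients, and let $K>1$ bound the normalized $m$-th moments of the nonnegative demands. A relative error of order $\min\{(K-1)^2,K^{1/(m+1)}\}$ is attainable in polynomial time, under any dependence between demands. Attaining a sufficiently small constant multiple of this error is PPAD-complete, for independent demands of any prescribed shape with rational moments and normalized $m$-th moment $K$. For quadratic costs and coefficient of variation $\theta$, the threshold has order $\min\{\theta^4,\theta^{2/3}\}$, whereas ignoring the randomness gives error $\theta^2$. For two origin–destination pairs and costs $a+bx^m$, we find the order of the threshold for each joint distribution. It is positive unless the two demands are proportional.

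## 1. Introduction

The user equilibrium (UE) of Wardrop (1952) is the standard prediction of how selfish travelers load a network. Much of its practical value comes from Beckmann et al. (1956), who showed that it solves a convex program. It can therefore be computed efficiently to high accuracy.

Real demands vary from day to day, and many assignment models take this into account (Clark and Watling, 2005; Shao et al., 2006; Sumalee and Xu, 2011). Wang et al. (2013) pointed out that the usual assumption of independent path flows contradicts flow conservation. In their model, travelers fix route choice probabilities before demand is realized and compare expected costs. They bounded the price of anarchy and gave a convex program for affine costs. For nonlinear costs they obtained a variational inequality (VI), and they proposed a reformulation as an optimization problem as a topic for further work. Later studies of random participation also concentrated on the price of anarchy (Correa et al., 2019; Cominetti et al., 2019).

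Another line of research concerns complexity. The class PPAD (Papadimitriou, 1994) captures the computation of Nash equilibria and Brouwer fixed points, and its complete problems are believed to be intractable. Wardrop equilibria are PPAD-hard when commodities have their own cost functions (Klimm and Warode, 2020). With non-separable costs, two commodities suffice (Griesbach et al., 2025). These results do not cover stochastic demands, where all travelers see the same separable costs. Common costs that depend on the composition of the traffic also arise with autonomous vehicles, where uniqueness and efficiency have been studied (Mehr and Horowitz, 2019; Lazar et al., 2021). We know of no published complexity result for the model of Wang et al. with nonlinear costs.

In this paper we locate the boundary of tractability in that model, for nonnegative demands with rational moments and polynomial costs of degree at most $m$ with nonnegative coefficients. We ask that every used path cost at most $1+\varepsilon$ times a cheapest one. If the normalized $m$-th moments are at most $K$, replacing demands by their means achieves $\varepsilon=K-1$. We show that the threshold between polynomial time and PPAD-completeness is instead

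$$t_m(K)=\min\{(K-1)^2,\;K^{1/(m+1)}\},$$

up to factors depending only on $m$. Hardness at some constant accuracy already occurs with two origin–destination (O-D) pairs, one deterministic and the other with any positive variance. In particular, the convex program for affine costs has no efficiently solvable extension to quadratic costs, unless PPAD can be solved in polynomial time.

Section 2 gives the model and the computational preliminaries. Section 3 presents two algorithms and two matching reductions. Section 4 discusses consequences, and Section 5 concludes.

## 2. Model with stochastic demand

### 2.1. The route choice model

Fix an integer $m\ge2$. A directed network has link set $E$ and a set $I$ of O-D pairs, also called commodities. Pair $i$ has path set $P_i$ and a random demand $D_i\ge0$ with mean $d_i>0$ and finite $m$-th moment. Unlike Wang et al. (2013), we assume independence only where stated. We use the following notation.

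- $p^i_k$: probability that a traveler of pair $i$ chooses path $k\in P_i$.
- $p^i_e=\sum_{k\ni e}p^i_k$: share of pair $i$ on link $e$.
- $V_e=\sum_ip^i_eD_i$: random flow on $e$.
- $c_e(x)=\sum_{j=0}^mb_{ej}x^j$, with $b_{ej}\ge0$: cost function of $e$.
- $C_e=\mathbb E[c_e(V_e)]$ and $C_k=\sum_{e\in k}C_e$: expected link and path costs.
- $\pi_i=\min_{k\in P_i}C_k$: least expected cost for pair $i$.
- $\overline\theta^{(m)}=\max_i\mathbb E[D_i^m]/d_i^m$: largest normalized moment.
- $\|X\|_j=\mathbb E[|X|^j]^{1/j}$.

We call $a+bx^m$, with $a,b\ge0$, a *BPR cost function*, after the formula of the Bureau of Public Roads.

### 2.2. Approximate equilibria

**Definition 1.** Route choice probabilities form an *$\varepsilon$-UE* if $C_k\le(1+\varepsilon)\pi_i$ whenever $p^i_k>0$. They form a *weak $\varepsilon$-UE* if $\sum_kp^i_kC_k\le(1+\varepsilon)\pi_i$ for every $i$.

For $\varepsilon=0$, both notions are the equilibrium of Wang et al. Every $\varepsilon$-UE is a weak $\varepsilon$-UE.

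An input consists of the network, the cost coefficients and the joint moments of order at most $m$. **All these numbers are assumed rational throughout.** An output lists the used paths and their probabilities. A pair with a path whose cost functions all vanish can be put on that path and deleted, so our algorithms assume there is no such pair. We write "poly" for a polynomial in the input size.

Let $Q$ be the product, over $i\in I$, of the polytopes of unit O-D flows $q^i\in[0,1]^E$. Define $C_e(q)$ using $V_e=\sum_iq^i_eD_i$. A map $F:Q\to\mathbb R^{I\times E}$ is an *$\varepsilon$-surrogate* if there are constants $\beta_i\ge2^{-\mathrm{poly}}$ such that

$$\beta_iC_e(q)\le F^i_e(q)\le(1+\varepsilon)\beta_iC_e(q)\quad\text{for all }q,i,e.$$

A point $q\in Q$ is a *$\zeta$-solution* for $F$ if $F(q)\cdot(q-q')\le\zeta$ for all $q'\in Q$.

**Lemma 1.** *Let $F$ be an $\varepsilon$-surrogate with $\varepsilon\le2^{\mathrm{poly}}$, and let $2^{-\mathrm{poly}}\le\delta\le1$. For some $\zeta=2^{-\mathrm{poly}}$, any rational $\zeta$-solution yields an $(\varepsilon+\delta)$-UE in polynomial time.*

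*Proof.* Let $2^{-\Lambda}\le1$ be a lower bound on all $\beta_i$, all $\mathbb E[D_i^j]$ and all nonzero $b_{ej}$. A link with a nonzero cost function that carries a share $p$ of some pair has $C_e\ge4^{-\Lambda}p^m$. Put $\zeta=8^{-\Lambda}\tau^{m+1}$, where $0<\tau<1/|E|$.

Decompose each $q^i$ into at most $|E|$ paths and cycles. In the lengths $F^i_e(q)$, a path of weight $p$ exceeds a shortest path by at most $\zeta/p$, and a cycle of weight $p$ has length at most $\zeta/p$. Hence every cycle containing a nonzero cost function has weight at most $\tau$. Every path of weight at least $\tau$ satisfies

$$C_k\le(1+\varepsilon)\pi_i+\tau.\tag{1}$$

The heaviest path has weight at least $1/|E|$, and so costs at least $4^{-\Lambda}|E|^{-m}$. For small $\tau$, (1) gives $\pi_i\ge2^{-\mathrm{poly}}$, with a bound independent of $\tau$.

Delete the cycles, and move the weight of paths lighter than $\tau$ to the heaviest path. Each expected cost changes by at most $2^{\mathrm{poly}}\tau$. For a sufficiently small $\tau=2^{-\mathrm{poly}}$, inequality (1) now gives an $(\varepsilon+\delta)$-UE. ∎

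**Proposition 2.** *For rational $\varepsilon>0$, finding an $\varepsilon$-UE is in PPAD.*

*Proof.* The map $F^i_e=C_e$ is a $0$-surrogate. The map $q\mapsto\mathrm{Proj}_Q(q-F(q))$ is polynomial-time computable and $2^{\mathrm{poly}}$-Lipschitz. Finding a point that it moves by at most $2^{-\mathrm{poly}}\zeta$ is in PPAD (Etessami and Yannakakis, 2010). Such a point is a $\zeta$-solution, and Lemma 1 applies. ∎

A map $F$ is *monotone* if $(F(q)-F(q'))\cdot(q-q')\ge0$ for all $q,q'$. We use the following known fact. Suppose a monotone map on a rational polytope can be evaluated in polynomial time, and its norm and Lipschitz constant are at most $2^{\mathrm{poly}}$. Then a $\zeta$-solution can be found in time polynomial in the input size and $\log(1/\zeta)$ (Nemirovski et al., 2010; Anagnostides et al., 2025, Theorem 1.5).

### 2.3. The Pure-Circuit problem

An instance of Pure-Circuit has $\nu$ nodes, each the output of exactly one gate. The nodes of a gate are distinct. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied.

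- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

The problem is PPAD-complete, even when each node is the input of exactly one gate (Deligkas et al., 2022; 2026, Theorem 2.1). We assume this restriction. The second reference uses NAND gates, which become NOR gates on exchanging $0$ and $1$. Our simulation of the gates by thresholds follows the approach of the first reference.

The *PCP-for-PPAD hypothesis* (Babichenko et al., 2016) is equivalent to the statement that, for some $\delta_0>0$, satisfying all but a fraction $\delta_0$ of the gates of such instances is PPAD-hard (Deligkas et al., 2026, Theorem 2.2). A proof has been announced by OpenAI (2026). We use the hypothesis only in Theorem 11(c).

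## 3. The approximation threshold

### 3.1. Polynomial cost functions and general distributions

The expected cost of a link depends on which pairs supply its flow. The next definition measures this dependence.

**Definition 2.** A game has *pooling gap at most $\omega$*, where $0\le\omega<1$, if there are positive numbers $w_i$ and $M_j$ such that

$$(1-\omega)M_j\le\mathbb E\Big[\Big(\sum_is_iD_i/w_i\Big)^j\Big]\le M_j$$

for every probability vector $s$ and every degree $j\ge1$ that occurs in a cost function.

**Lemma 3.** *Let $j\ge1$, and let $S,Y\ge0$ satisfy $\mathbb E[S^j]\le1$, $\mathbb E[Y^j]\le1$ and $\mathbb E[((S+Y)/2)^j]\ge1-\omega$. Then $1-2\omega\le\mathbb E[YS^{j-1}]\le1$.*

*Proof.* The case $j=1$ is immediate. For $j\ge2$, put $a_l=\mathbb E[Y^lS^{j-l}]$ and $\gamma=1-a_1$. Hölder's inequality gives $a_l\le1$. For $1\le l\le j$, the weighted AM–GM inequality gives

$$a_l\le\frac{(j-l)a_1+(l-1)a_j}{j-1}\le1-\gamma\frac{j-l}{j-1}.$$

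Average over $0\le l\le j$ with binomial weights. Since $j2^{-j}\le1/2$,

$$1-\omega\le1-\gamma\,\frac{j/2-j2^{-j}}{j-1}\le1-\frac\gamma2.\qquad∎$$

The next lemma shows that a perturbation of order $\omega^2$ makes the costs monotone.

**Lemma 4.** *Let $\omega\le1/2$ and $j\ge1$. Suppose $Y_i\ge0$ and $1-\omega\le\mathbb E[(\sum_is_iY_i)^j]\le1$ for all probability vectors $s$. For $x\in\mathbb R^I_+$, put*

$$u=\sum_ix_i,\qquad N=(1-\omega)^{-1/j}\Big\|\sum_ix_iY_i\Big\|_j,\qquad\phi_i(x)=u^j+(N^j-u^j)\frac{u\,\partial_iN}{N},$$

*with $\phi(0)=0$. Then $\phi$ is monotone, and*

$$(1-2\omega^2)N^j\le\phi_i\le\Big(1+\frac{\omega^2}{1-\omega}\Big)N^j.$$

*Proof.* By continuity we may assume that all points are nonzero. Put $r=(u/N)^j\in[1-\omega,1]$, and write $\phi=A\mathbf1+B\nabla N$, where

$$A=u^j,\qquad B=uN^{j-1}-u^{j+1}/N\ge0.$$

Regard $(A,B)$ as a map of $(u,N)$ on the convex cone $1/2\le r\le1$. Its derivatives are

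$$A_u=ju^{j-1},\quad A_N=0,\quad B_u=N^{j-1}(1-(j+1)r),\quad B_N=uN^{j-2}(j-1+r).$$

Since $0\le(j+1)r-1\le jr\le j-1+r$, we have

$$B_u^2\le j^2r^2N^{2j-2}\le A_uB_N.$$

The symmetric part of the Jacobian is therefore positive semidefinite, so $(A,B)$ is monotone.

Convexity of $N$ gives $\nabla N(x)\cdot(x-x')\ge N-N'$, where primes denote values at $x'$. The same holds with $x$ and $x'$ exchanged. As $B,B'\ge0$,

$$(\phi(x)-\phi(x'))\cdot(x-x')\ge(A-A')(u-u')+(B-B')(N-N')\ge0.$$

For the bounds, put $S=\sum_ix_iY_i/u$. Then

$$\frac{\phi_i}{N^j}=1+(1-r)\left(\frac{\mathbb E[Y_iS^{j-1}]}{\mathbb E[S^j]}-1\right).$$

By Lemma 3, the quotient of expectations lies in $[1-2\omega,\,1/(1-\omega)]$. Finally, $0\le1-r\le\omega$. ∎

**Theorem 5.** *Given rational $\omega,w_i,M_j$ as in Definition 2 and a rational $\varepsilon>4\omega^2/(1-\omega)$, an $\varepsilon$-UE can be found in polynomial time. In particular, if $\overline\theta^{(m)}\le K$ with $K$ rational, this holds for every rational $\varepsilon>4(K-1)^2/K$, under any dependence between demands.*

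*Proof.* Suppose first that $\omega\le1/2$. For each occurring degree $j\ge1$, let $\phi^{(j)}$ be the map of Lemma 4 with $Y_i=D_i/(w_iM_j^{1/j})$. At $x_e=(w_iq^i_e)_{i\in I}$ we have $\mathbb E[V_e^j]=(1-\omega)M_jN^j$. Define

$$F^i_e(q)=w_i\Big(b_{e0}+\sum_{j\ge1}b_{ej}(1-\omega)M_j\,\phi^{(j)}_i(x_e)\Big).$$

By Lemma 4, $F$ is monotone and is a surrogate with error

$$\frac{1+\omega^2/(1-\omega)}{1-2\omega^2}-1=\frac{\omega^2(3-2\omega)}{(1-\omega)(1-2\omega^2)}\le\frac{4\omega^2}{1-\omega}.$$

The function $N^j$ is a polynomial with rational coefficients, and $\partial_iN/N=\partial_i(N^j)/(jN^j)$. Thus $\phi^{(j)}$ is a rational function, homogeneous of degree $j\ge1$, whose denominator is at least $1$ on the simplex. Hence $F$ is polynomial-time computable, with norm and Lipschitz constant at most $2^{\mathrm{poly}}$. Solve its VI and apply Lemma 1.

If $\omega>1/2$, use $\phi^{(j)}_i=u^j$ instead. This map is monotone, and its error is $\omega/(1-\omega)\le4\omega^2/(1-\omega)$.

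For the last assertion take $w_i=d_i$, $M_j=K$ and $\omega=1-1/K$. Definition 2 then holds by Jensen's inequality. ∎

**Remark.** With the last choice of parameters, $u^j$ is the cost at the mean flow and $N^j-u^j$ is the premium due to uncertainty. The map $\phi$ divides this premium among the pairs according to their marginal contributions, as the Euler principle does for risk capital (Tasche, 2007).

When $K$ is large, a convex program does better.

**Lemma 6.** *Suppose $\overline\theta^{(m)}\le K$ and $1\le j\le m$, and put $N(x)=\|\sum_ix_iD_i/d_i\|_j$. There is an explicit convex function $\Psi_j$ on $\mathbb R^I_+$ with*

$$N^j\le\partial_i\Psi_j\le2^{m+2}K^{1/(m+1)}N^j.$$

*Proof.* Put

$$\lambda=K^{\frac1{m(m+1)}},\qquad u=\lambda\sum_ix_i,\qquad W=(u^{j+1}+N^{j+1})^{\frac1{j+1}},\qquad\Psi_j=\frac{(u+W)^{j+1}}{(j+1)\lambda}.$$

The function $u+W$ is nonnegative and convex, so $\Psi_j$ is convex. Its derivative is

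$$\partial_i\Psi_j=(u+W)^j\Big[1+\Big(\frac uW\Big)^j+\Big(\frac NW\Big)^j\frac{\partial_iN}\lambda\Big].$$

We have $0\le\partial_iN\le K^{1/m}$ by Hölder's inequality, and $u\le\lambda N$ by Jensen's inequality. The lower bound follows from $W\ge N$. Using $u\le W$ and $W^j\le u^j+N^j$, we also get

$$\partial_i\Psi_j\le2^j\big(1+2\lambda^j+K^{1/m}/\lambda\big)N^j.$$

Both $\lambda^m$ and $K^{1/m}/\lambda$ equal $K^{1/(m+1)}\ge1$, which gives the upper bound. ∎

**Theorem 7.** *If $\overline\theta^{(m)}\le K$ with $K$ rational, an $\varepsilon$-UE with $\varepsilon=2^{m+2}K^{1/(m+1)}$ can be found in polynomial time, under any dependence between demands.*

*Proof.* With $x_e=(d_iq^i_e)_{i\in I}$, let

$$\Phi(q)=\sum_e\Big(b_{e0}\sum_id_iq^i_e+\sum_{j\ge1}b_{ej}\Psi_j(x_e)\Big).$$

By Lemma 6, $\Phi$ is convex and $\nabla\Phi$ is an $(\varepsilon-1)$-surrogate. Both can be evaluated to any precision. The gradient is $2^{\mathrm{poly}}$-Lipschitz, by homogeneity and because $N\ge1$ on the simplex.

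The ellipsoid method finds $q\in Q$ with $\Phi(q)\le\min\Phi+\tau^2$ in time polynomial in the input size and $\log(1/\tau)$ (Grötschel et al., 1993). Comparing $q$ with $q+\tau(q'-q)$ gives $\nabla\Phi(q)\cdot(q-q')\le2^{\mathrm{poly}}\tau$ for all $q'\in Q$. Apply Lemma 1 with $\delta=1$. ∎

### 3.2. BPR cost functions and two O-D pairs

Fix any joint distribution of two demands $(D_1,D_2)$. In this subsection, put

$$Y_i=\frac{D_i}{\|D_i\|_m},\qquad N(x,y)=\|xY_1+yY_2\|_m,\qquad\omega=1-\min_{0\le s\le1}N(s,1-s)^m.\tag{2}$$

By the equality case of Minkowski's inequality, $\omega=0$ exactly when $D_1$ and $D_2$ are almost surely proportional. For the reduction we assume $\omega>0$. **Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $m$.**

Our games have demands $a_1D_1$ and $a_2D_2$. A share $p$ of pair $i$ is said to have *load* $p\|a_iD_i\|_m$. A link with cost function $(x/\kappa)^m$ and loads $(x,y)$ then has expected cost $(N(x,y)/\kappa)^m$.

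Nonnegativity, the inequalities of Minkowski and Hölder, and Lemma 3 give

$$(x^m+y^m)^{1/m}\le N\le x+y,\qquad N_x,N_y\in[1-2\omega,1],\qquad N_x\ge(x/N)^{m-1}.\tag{3}$$

Set $\eta=1/(4m)$, $\kappa_0=N(\eta,1)$ and $\kappa_1=N(1,1)$. Define $r_0>0$ by $1+3r_0=(1+\eta^m)^{1/m}$, so that $1+3r_0\le\kappa_0\le\kappa_1\le2$. For $\lambda>y\ge0$, let $H(\lambda,y)$ be the unique $x>0$ with $N(x,y)=\lambda$. Put

$$f(s)=H(\kappa_0,1-s)+H(\kappa_1,s),\qquad0\le s\le1.$$

If pair 2 splits a unit load between two links of capacities $\kappa_0$ and $\kappa_1$, then $f(s)$ is the load of pair 1 that brings both costs to $1$.

**Lemma 8.** *The function $H$ is $O(1)$-Lipschitz on $\{y\ge0,\ y+r_0\le\lambda\le4\}$. Moreover, $1\le f(0)\le3$, and $\Gamma=(f(1)/f(0))^m-1$ is positive and $\Theta(\omega)$. The function*

$$\psi(s)=\frac{(f(s)/f(0))^m-1}{\Gamma}$$

*is nonnegative and $O(1)$-Lipschitz, with $\psi(0)=0$ and $\psi(1)=1$.*

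*Proof.* On the stated region $H\ge r_0$, so $N_x\ge(r_0/4)^{m-1}$ by (3). Thus $H_\lambda=1/N_x=O(1)$ and $H_y=-N_y/N_x=-1+O(\omega)$. It follows that $f'=O(\omega)$.

We have $f(0)=\eta+\kappa_1$ and $f(1)=\kappa_0+1$. By (3), $\kappa_0\ge1+\eta(1-2\omega)$. Convexity of $N(s,1-s)$, whose endpoint values are $1$, gives $\kappa_1\le1+(1-\omega)^{1/m}\le2-\omega/m$. Therefore

$$f(1)-f(0)\ge\frac\omega m-2\eta\omega=\frac\omega{2m}.$$

This proves the claims about $\Gamma$ and the Lipschitz constant of $\psi$. Since $N$ is convex and increasing, $H$ and $f$ are concave. Hence $f\ge f(0)$ and $\psi\ge0$. ∎

**Construction.** Pair 2 will store each bit as a choice between two long branches. Pair 1 will equalize the link costs along both branches. The load it needs to do so reveals the bit.

Let $\mu>0$ be a sufficiently small constant depending only on $m$. Constants in $O(\cdot)$ do not depend on $\mu$. Put

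$$L=\lceil1/(\mu\omega)\rceil,\qquad\xi=\mu^2\omega.$$

For a circuit node $g$, let $\mathrm{In}(g)$ be the set of inputs of the gate that outputs $g$. A NOR output has threshold $\tau_g=1/2$ and *probe branch* $0$. The two outputs of a PURIFY gate have thresholds $1/4$ and $3/4$, and probe branch $1$. The other branch is called *plain*.

Pair 2 has a *bypass* from its origin to its destination, of constant cost $7L$. For each $g$, a *feeder* of cost $Lx^m$ leaves the origin and forks into two disjoint branches $b=0,1$ ending at the destination.

- Branch $b$ begins with a zero-cost link and contains $L$ *chain links* of cost $(x/\kappa_b)^m$.
- The probe branch also contains one *probe* of cost $(x/\kappa_1)^m$ for each $h\in\mathrm{In}(g)$.
- Successive chain links or probes are separated by *connectors* of constant cost $3$.
- A final link brings the total constant cost to $5L$ on the plain branch, and to $5L-|\mathrm{In}(g)|+\mu\Gamma\tau_g$ on the probe branch. Its cost is nonnegative because $L\ge3$.

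The *bundle* of $g$ consists of its $2L$ chain links and the at most two probes for $g$ on the branches of other nodes.

Pair 1 has its own origin and destination, joined by a bypass of constant cost $1+\mu$. For each $g$, a feeder of cost $\mu(x/(Lf(0)))^m$ leads from the origin to a *hub*. Zero-cost links join this hub to the tail of each link in the bundle of $g$, and join the head of that link to the destination.

The network is acyclic. Apart from its bypass, pair 2 can use only its branches. Apart from its bypass, pair 1 has *direct* paths through one bundle link and *stray* paths that use a connector.

Fix route choice probabilities such that

$$1+\mu-\xi\le\pi_1\le1+\mu,\qquad7L-\xi\le\pi_2\le7L.\tag{4}$$

The *regret* of a path is its load times $C_k-\pi_i$. Let $R_g$ be the total regret of the paths through the two feeders of $g$. Call $g$ *calm* if $R_h\le\xi$ for every $h\in\{g\}\cup\mathrm{In}(g)$.

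Let $U_g$ be the load on pair 1's feeder for $g$, and define

$$\sigma_g=\frac{(U_g/(Lf(0)))^m-1}{\Gamma},\qquad\rho_g=\pi_1-\mu\Big(\frac{U_g}{Lf(0)}\Big)^m=1-\mu\Gamma\sigma_g+O(\xi).\tag{5}$$

For a link $e$ in the bundle of $h$, the direct path through $e$ costs $\pi_1+C_e-\rho_h$. So the *excess* $C_e-\rho_h$ is nonnegative.

**Lemma 9.** *Let $g$ be calm. Let $y_0,y_1$ be the loads of pair 2 on its branches, and put $z=y_0+y_1$. Then the excesses on these branches sum to $O(\xi)$, and*

$$z=1+O(\mu),\qquad\sigma_g=\psi(y_1/z)+O(\mu).$$

*Proof.* Let $h\in\{g\}\cup\mathrm{In}(g)$. Stray paths cost at least $3\ge\pi_1+1$, so those through hub $h$ have total load at most $\xi$. A direct path of load at least $4$ would cost at least $4$ and have regret above $\xi$. Hence $U_h=O(L)$ and $\rho_h=1+O(\mu)$.

Each of pair 2's two paths through the feeder of $g$ costs at least $Lz^m+L\rho_g+5L-2$. Since $R_g\le\xi$,

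$$z\le1\quad\text{or}\quad z^m\le2-\rho_g+3/L.\tag{6}$$

In particular, $z\le1+O(\mu)$.

Take a chain link or probe $e$ on a branch of $g$, belonging to the bundle of $h$. By (3), its two loads sum to at least $\kappa_0\rho_h^{1/m}\ge1+3r_0-O(\mu)$. Pair 2 supplies at most $z$. Stray paths through $e$ come from the hubs of $g$ and its inputs, and supply at most $3\xi$. The direct path through $e$ therefore has load at least $r_0$. Consequently the excesses sum to at most $3\xi/r_0$.

The path along the plain branch now costs $Lz^m+L\rho_g+5L+O(\xi)$, and this is at least $\pi_2$. By (4), $z^m\ge2-\rho_g-O(\xi)$. Together with (6), this gives

$$z=1+O(\Delta),\qquad\text{where }\Delta=|\rho_g-1|+\mu\omega=O(\mu).$$

Put $s=y_1/z$. On a chain link of branch $b$, the load of pair 1 is $H(\kappa_bC_e^{1/m},y_b)$, with $C_e=1+O(\Delta)$. By Lemma 8, these $2L$ loads sum to $L(f(s)+O(\Delta))$. This sum differs from $U_g$ by $O(L\xi+1)$, on account of stray paths and at most two probes. Hence $U_g/L=f(s)+O(\Delta)$, and

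$$\sigma_g=\psi(s)+O(\Delta/\omega).$$

By (5), $\Delta/\omega=O(\mu(1+|\sigma_g|))$. As $\psi=O(1)$ and $\mu$ is small, we first get $\sigma_g=O(1)$, and then the claim. ∎

To decode, compute $\sigma_g$ to within $1/32$. Give $g$ the value $b\in\{0,1\}$ if the result is within $3/32$ of $b$, and $\bot$ otherwise. Thus $|\sigma_g-b|\le1/16$ implies value $b$, which in turn implies $|\sigma_g-b|\le1/8$.

**Lemma 10.** *Every gate whose nodes are all calm is satisfied.*

*Proof.* Let $g$ be an output, and put $\Sigma=\sum_{h\in\mathrm{In}(g)}\sigma_h$. By Lemma 9 and (5), the cost of the probe branch minus that of the plain branch is

$$\mu\Gamma(\tau_g-\Sigma)+O(\xi)=\mu\Gamma\big(\tau_g-\Sigma+O(\mu)\big).$$

If $|\Sigma-\tau_g|\ge1/8$, the dearer branch therefore has load at most $16\xi/(\mu\Gamma)=O(\mu)$. By Lemmas 8 and 9, $\sigma_g$ is then within $1/16$ of the index of the cheaper branch. So $g$ takes the index of its probe branch if $\Sigma\ge\tau_g+1/8$, and that of its plain branch if $\Sigma\le\tau_g-1/8$.

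Calm nodes have $\sigma_h\ge-1/16$, since $\psi\ge0$. At a NOR gate, two inputs $0$ give $\Sigma\le1/4$, and an input $1$ gives $\Sigma\ge13/16$. The output is correct in both cases.

At a PURIFY gate, an input $0$ or $1$ is copied to both outputs. For any input, $\Sigma\ge1/2$ makes the first output $1$, and $\Sigma\le1/2$ makes the second output $0$. ∎

**Theorem 11.** *Fix $(D_1,D_2)$ and define $\omega$ by (2). Consider games with BPR costs and two O-D pairs, whose demands are positive rational multiples of $D_1$ and $D_2$. Let $\varepsilon>0$ be a fixed rational number. There are constants $\gamma_m,\gamma'_m>0$, depending only on $m$, such that:*

*(a) if $\varepsilon>2^{m+1}\omega^2$, an $\varepsilon$-UE can be found in polynomial time;*

*(b) if $\varepsilon\le\gamma_m\omega^2$, finding an $\varepsilon$-UE is PPAD-complete, even on acyclic networks;*

*(c) under the PCP-for-PPAD hypothesis, if $\varepsilon\le\gamma'_m\omega^2$, finding a weak $\varepsilon$-UE is PPAD-complete.*

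*Proof.* (a) By (3), $1-\omega\ge2^{1-m}$. Apply Theorem 5 with $w_i$ equal to $a_i$ times a sufficiently close rational approximation of $\|D_i\|_m$.

For (b) and (c), use the construction above. Choose $a_1,a_2$ so that the total loads lie in $[48\nu L/\mu,\,96\nu L/\mu]$ and $[12\nu,24\nu]$, respectively. Let $\varepsilon_0=t\mu^5\omega^2$ with $0<t\le1$, so that

$$\varepsilon_0L/\mu\le2t\mu\xi.\tag{7}$$

In a weak $\varepsilon_0$-UE, at least half of each pair uses its bypass. Otherwise, Jensen's inequality applied to the feeders would give an average cost of at least $\frac12\mu(8/\mu)^m>2(1+\mu)$ for pair 1, or $\frac12L6^m>14L$ for pair 2. Each bypass therefore costs at most $(1+2\varepsilon_0)\pi_i$. By (7), this implies (4).

(b) Take $t=1$. In an $\varepsilon_0$-UE, used feeders cost at most $2\pi_i$. So the feeders of $g$ have loads $O(L/\mu)$ and $O(1)$, and $R_g=O(\varepsilon_0L/\mu)$. By (7), $R_g\le\xi$. All nodes are calm, and Lemma 10 solves the circuit.

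(c) In a weak $\varepsilon_0$-UE, the total regret is $O(\varepsilon_0\nu L/\mu)$, which is at most $t\xi\nu$. At most $t\nu$ nodes have $R_g>\xi$. Each prevents at most three nodes from being calm, and each node lies in two gates. There are at least $\nu/2$ gates, so at most a fraction $12t$ of them fail. Take $t=\delta_0/12$.

It remains to make the data rational. The cost coefficients come from a finite list independent of the circuit. Round each nonzero one up to a rational, within a factor $1+\varepsilon_0/3$. An $(\varepsilon_0/3)$-UE of the rounded game is an $\varepsilon_0$-UE of the original, and likewise for weak equilibria. Membership in PPAD is Proposition 2. ∎

**Remark.** Both the second pair and the nonlinearity are needed. With one O-D pair, or with affine costs, the pooling gap is $0$ and Theorem 5 applies to every $\varepsilon>0$.

### 3.3. BPR cost functions and highly variable demands

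Let $X\ge0$ have mean $1$ and $\mathbb E[X^m]=K$, where $K^{1/(m+1)}\ge2^{m+7}$. All demands in this subsection are independent and distributed as multiples of $X$. Put

$$L=\lfloor K^{1/(m+1)}/6\rfloor,\qquad n=\lceil3m^2KL\rceil,\qquad M=nL,\qquad Z=2^{m+1}L.$$

Choose an even $T\ge4$ with $2^T\ge\max\{16M^2,Z^5\}$. Partition $\{1,\dots,M\}$ into blocks $J_1,\dots,J_L$ of size $n$. For $\varepsilon\le2^{-(m+8)}K^{1/(m+1)}$ we have

$$1+\varepsilon\le L/2^{m+3}.\tag{8}$$

A pair alone on a link makes it expensive. A pair spread thinly over links shared with many independent pairs has much less effect. We use this to pass a bit along a sequence of stages, doubling both flows and costs at each stage.

**Construction.** For each circuit node $g$ we build the following.

*Lanes.* For each *stage* $1\le t\le T$, index $1\le\ell\le M$ and $b\in\{0,1\}$, the *lane* $(t,\ell,b)$ is a separate directed path of $L$ links. Each link has cost function

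$$\frac{2^t}{K}\Big(\frac{x}{2^{t-1}}\Big)^m.$$

The *output link* $o_g$ is the first link of lane $(T,1,1)$.

*Relay pairs.* For $1\le t<T$, $1\le j\le L$ and $1\le\ell\le M$, there is a pair $[t,j,\ell]$ with mean demand $2^t$. It has a bypass of constant cost $2^tL$. For each $b\in\{0,1\}$ and $\ell'\in J_j$, it also has a *$b$-route* consisting of:

- the whole lane $(t,\ell',b)$, which it *reads*;
- the $j$-th link of lane $(t+1,\ell,1-b)$, which it *writes*;
- a private link of cost $\frac{2^t}K\big(\frac{nx}{3\cdot2^t}\big)^m$.

*Gate pairs.* For each $1\le\ell\le M$ there is a pair with mean demand $1$. Each of its $b$-routes writes the whole lane $(1,\ell,1-b)$ and reads one link, given by the table. A constant denotes a new one-link lane with that constant cost.

| Node $g$ | A $0$-route reads | A $1$-route reads |
|---|---|---|
| NOR output, inputs $h,h'$ | $o_h$ or $o_{h'}$ | $Z^2$ |
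| First PURIFY output, input $h$ | $Z^2$ | $o_h$ |
| Second PURIFY output, input $h$ | $Z^4$ | $o_h$ |

*Connections.* Call the constant lanes and the lanes of even stages *upstream*, and the others *downstream*. Each route has one upstream and one downstream segment. Give every pair its own origin and destination. Join the origin to the start of each of its upstream segments, and the end of each of its downstream segments to the destination. For each route, add a *middle link* from the end of its upstream segment to the start of its downstream segment.

For a relay pair, the link joining a lane it reads to its origin or destination is the private link of that route. All other added links have zero cost. The network is acyclic.

**Lemma 12.** *The only O-D paths are the routes and bypasses listed above.*

*Proof.* A path of pair $i$ other than a bypass enters an upstream lane of $i$, takes one middle link, and leaves from a downstream lane of $i$. It suffices to show that this middle link belongs to $i$.

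Suppose it belongs to $[t,j,\ell]$. It then joins lanes of stages $t$ and $t+1$ of one node. As $T\ge4$, only relay pairs of stage $t$ of that node have segments in both stages. Among them, the stage-$t$ lane determines $j$ and the other lane determines $\ell$. So $i=[t,j,\ell]$.

Suppose instead that it belongs to a gate pair. The only other pairs with a segment in its stage-1 lane are relay pairs of stage 1. Their upstream lanes are at stage $2\ne T$, so none of them is $i$. ∎

Fix an $\varepsilon$-UE satisfying (8), and a node $g$. Each link of stage $t$ has exactly one writer, of mean demand $2^{t-1}$. A link carrying its writer's whole demand costs at least $2^t$.

Call a lane of stage $t$ *quiet* if, on each of its links, the readers' flow has $m$-norm at most $2^{t-1}K^{1/m}$. By Minkowski's inequality, each link of a quiet lane costs at most $2^{m+t}$. Let $\mathcal P(t,b)$ be the following statement:

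> For every $\ell$ such that lane $(t,\ell,1-b)$ is quiet, all writers of that lane use only $b$-routes.

Lanes $(t,\ell,0)$ and $(t,\ell,1)$ have the same writers.

**Lemma 13.** *For $1\le t<T$, $\mathcal P(t,b)$ implies $\mathcal P(t+1,b)$.*

*Proof.* Every lane $(t,\ell',1-b)$ costs at least $2^tL$. If it is quiet, it carries the whole demands of its writers. If not, its readers, who traverse the whole lane, cause this cost themselves. Hence all $(1-b)$-routes and bypasses of relay pairs of stage $t$ cost at least $2^tL$.

Because of the bypasses and (8), a used private link at this stage costs at most $2^tL^2$. Its mean flow $x$ therefore satisfies

$$x\le\frac{3\cdot2^tL^{2/m}}{n}\le\frac{2^t}{m^2K}.\tag{9}$$

Fix a pair $i=[t,j,\ell]$. The readers of the lanes indexed by $J_j$ have total mean demand $nL2^t$. By Markov's inequality, some $\ell'\in J_j$ has both of the following properties, since each fails for fewer than $n/3$ indices:

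- the readers' mean flows on $(t,\ell',0)$ and $(t,\ell',1)$ sum to at most $3L2^t$;
- the mean flow of $i$ on $(t,\ell',b)$ is at most $3\cdot2^t/n$.

Write the readers' flow on either lane as $W=\sum_ax_aX_a$, where the $X_a$ are independent copies of $X$. In the expansion of $W^m$, a product of distinct $X_a$ has mean $1$. Any other product has mean at most $K$, by Hölder's inequality. Thus

$$\mathbb E[W^m]\le\Big(\sum_ax_a\Big)^m+\binom m2K\,\max_ax_a\,\Big(\sum_ax_a\Big)^{m-1}\le2(3L2^t)^m\le\frac KL\,2^{(t-1)m},$$

where we used (9) and $(6L)^{m+1}\le K$.

So lane $(t,\ell',1-b)$ is quiet. By $\mathcal P(t,b)$, lane $(t,\ell',b)$ carries no writer's flow. By the last estimate, it costs at most $2^t$ in total. The corresponding private link of $i$ also costs at most $2^t$.

If lane $(t+1,\ell,1-b)$ is quiet, pair $i$ therefore has a $b$-route of cost at most $2\cdot2^t+2^{m+t+1}\le2^{m+t+2}$. By (8), it uses no path of cost $2^tL$ or more. Hence it uses only $b$-routes. ∎

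**Theorem 14.** *Let $X\ge0$ have mean $1$ and $\mathbb E[X^m]=K$, with $K^{1/(m+1)}\ge2^{m+7}$. For rational $0<\varepsilon\le2^{-(m+8)}K^{1/(m+1)}$, finding an $\varepsilon$-UE is PPAD-complete on acyclic networks with BPR costs and independent demands distributed as multiples of $X$.*

*Proof.* The construction has size linear in that of the circuit. Give node $g$ the value $1$ if $C_{o_g}\le1$, the value $0$ if $C_{o_g}\ge2^T$, and $\bot$ otherwise.

We claim that $\mathcal P(1,b)$ gives $g$ the value $b$. By Lemma 13, it implies $\mathcal P(T,b)$. The only readers at stage $T$ are at most $2M$ gate pairs on $o_g$, so all lanes of that stage are quiet. If $b=0$, the link $o_g$ carries its writer's whole demand and costs at least $2^T$. If $b=1$, it carries only readers and costs at most

$$2^T(4M/2^T)^m\le16M^2/2^T\le1.$$

This proves the claim.

A quiet lane of stage 1 costs at most $Z$, and $2(1+\varepsilon)<Z$. Hence $\mathcal P(1,b)$ holds whenever, for some $a\ge1$, a $b$-route reads a link of cost at most $Z^a$ while every $(1-b)$-route reads a link of cost at least $Z^{a+1}$.

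At a NOR gate, an input $1$ has output cost at most $Z$ and forces value $0$. Two inputs $0$ have output costs at least $Z^3$ and force value $1$.

At a PURIFY gate with input $h$, the first output is $1$ if $C_{o_h}\le Z$ and $0$ if $C_{o_h}\ge Z^3$. The second is $1$ if $C_{o_h}\le Z^3$ and $0$ if $C_{o_h}\ge Z^5$. So values $0$ and $1$ are copied, and at least one output always lies in $\{0,1\}$.

All gates are satisfied. Membership in PPAD is Proposition 2. ∎

### 3.4. The threshold

We can now prove the main result. Recall that $t_m(K)=\min\{(K-1)^2,K^{1/(m+1)}\}$.

**Theorem 15.** *For every integer $m\ge2$ there is a constant $\alpha_m>0$ such that the following hold for every rational $K>1$.*

*(a) For polynomial costs of degree at most $m$ with nonnegative coefficients, and nonnegative, possibly dependent demands with $\overline\theta^{(m)}\le K$, an $\varepsilon$-UE with $\varepsilon=2^{m+2}t_m(K)$ can be found in polynomial time.*

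*(b) Let $X\ge0$ have mean $1$, rational moments up to order $m$, and $\mathbb E[X^m]=K$. For rational $0<\varepsilon\le\alpha_mt_m(K)$, finding an $\varepsilon$-UE is PPAD-complete, even on acyclic networks with BPR costs and independent demands distributed as multiples of $X$. If $K\le2$, two O-D pairs suffice, and one of them may instead be deterministic.*

*Proof.* Part (a) follows from Theorems 5 and 7.

For (b), put $K_0=2^{(m+1)(m+7)}$. If $K\ge K_0$, use Theorem 14. Otherwise let $D_1=X$, and let $D_2$ be an independent copy of $X$ or a positive constant. In the notation of (2), Lemma 3 and independence give

$$1-2\omega\le\mathbb E[Y_1]\,\mathbb E[Y_2^{m-1}]\le K^{-1/m}.$$

Hence

$$\omega\ge\frac{1-K^{-1/m}}2\ge\frac{K-1}{2mK}\ge\frac{K-1}{2mK_0}.$$

Theorem 11(b) completes the proof. ∎

## 4. Discussion

Replacing demands by their means gives a $(K-1)$-UE, because $c_e(\mathbb E[V_e])\le C_e\le Kc_e(\mathbb E[V_e])$. This guarantee is exact for one pair with demand $X$ on two parallel links of costs $x^m$ and $1$. Theorem 15 improves its order both as $K\to1$ and as $K\to\infty$. For quadratic costs, $K=1+\theta^2$, where $\theta$ is the largest coefficient of variation, and the comparison is as follows.

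| | Small $\theta$ | Large $\theta$ |
|---|---|---|
| Error from using mean demands | $\theta^2$ | $\theta^2$ |
| Order of the threshold | $\theta^4$ | $\theta^{2/3}$ |

The results also cover independent normal demands when $m\le5$ and $\theta\le1/\sqrt3$. Expected link costs involve only moments up to order $m$. A normal variable with mean $d$ and standard deviation $\theta d$ shares its first five moments with the nonnegative variable taking values $d(1-\sqrt3\theta)$, $d$ and $d(1+\sqrt3\theta)$ with probabilities $1/6$, $2/3$ and $1/6$. For $m=4$ we have $K=1+6\theta^2+3\theta^4$. At $\theta=0.05$, using mean demands guarantees an error of about $1.5\%$, while Theorem 5 guarantees less than $0.09\%$.

Theorem 15 also limits non-convex versions of the reformulation proposed by Wang et al. Suppose every game could be transformed in polynomial time into a minimization problem over a rational polytope, whose objective and gradient are polynomial-time computable and $2^{\mathrm{poly}}$-Lipschitz. Suppose also that every KKT point of accuracy $2^{-\mathrm{poly}}$ yielded an $\varepsilon$-UE in polynomial time. Finding such points lies in the local search class PLS (Fearnley et al., 2023). For $\varepsilon\le\alpha_mt_m(K)$, this would imply $\mathrm{PPAD}\subseteq\mathrm{PLS}$, which is believed to be false.

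The hardness depends on how travelers form expectations. If pair $i$ weights each day by its own demand, in the spirit of Correa et al. (2019), its link cost becomes $\mathbb E[D_ic_e(V_e)]/d_i$. Up to the factor $d_i$, this is the derivative in $p_e^i$ of the convex function $\mathbb E\sum_e\int_0^{V_e}c_e(x)\,dx$. Equilibrium under that convention is a convex program.

## 5. Conclusions

We have determined the order of the approximation threshold for user equilibrium with stochastic demands and polynomial costs of fixed degree. A monotone VI attains it for small variability, and a convex program attains it for large variability. For two O-D pairs with BPR costs, the threshold has the order of the square of the quantity $\omega$ in (2), whatever the dependence between the demands.

Three questions remain open. First, the constants in our upper and lower bounds are far apart, and the hardness constant for small variability is very small. Second, for weak equilibria we have matching hardness only when $K$ is bounded or there are two O-D pairs with BPR costs, and only under the PCP-for-PPAD hypothesis. Third, our reductions use distinct origins and distinct destinations, so they do not settle networks with a common origin or destination.
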